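# Does the Eater Need a Map? Range-Only Play in the Eater and the Mover Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Eater and the Mover game of Rostobaya et al., a Mover walks to one of two goals while an Eater, unsure which, consumes resources at them. The equilibrium Eater never consults the map: it observes only the Mover's distances to the goals. We ask what fraction of the worst-case value such a *range-only* Eater can secure with $k$ goals, on undirected graphs with unit edges, when it may divide its consumption freely. With two goals it secures the full value on every graph. With $k$ goals the optimal fraction is $(2-o(1))/\sqrt k$, and it is exactly $\min_{1\le N\le k}\big(\frac1N+\frac{N-1}{k}\big)$ if the Eater is told the value. On the grid $\mathbb Z^D$, for fixed $D\ge2$, the optimal fraction is $\Theta(k^{-(D-1)/(2D-1)})$, which is $\Theta(k^{-1/3})$ in the plane. On general graphs, telling the Eater the distances between the goals raises the optimal fraction to $1/2+o(1)$. All the upper bounds use Movers that follow shortest paths.

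## I. Introduction

An observer that wants to anticipate where an agent is going will often track how far the agent is from each candidate goal. The single-observation goal recognizer of Masters and Sardina [4] works this way. So does the adversary of Ornik and Topcu [5], which shifts its belief toward the goals that have become closer.

Rostobaya, Guan, Berneburg, Dorothy and Shishika [1] replaced such prescribed observers by a strategic player, the Eater, and solved the resulting game for two goals on a grid. Their Eater knows the whole environment, yet its equilibrium strategy again observes only the distances to the goals. A later Bayesian version [2] treats two types on weighted graphs, and its observer tracks the closest approach to the more likely goal. A related game with many goals, in which the roles are reversed, is solved in [3] by linear programming on a known graph.

These works leave open whether distances are enough when there are many goals. The closest question we know of concerns the surveillance game [6], whose online version has competitive ratio of the order of the maximum degree [7]. There the observer discovers the graph locally. Our observer sees none of the graph, but knows the exact distance to every goal.

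We compare a range-only Eater with one that has the map, and make three contributions:

1. the optimal fraction of the value on general graphs, with its sharp asymptotic constant, and exactly for every $k$ when the value is known;
2. the optimal order of this fraction on grids of every fixed dimension $D\ge2$;
3. a proof that the goal-to-goal distances suffice to secure half of the value, which is asymptotically optimal.

The upper bounds cover any Eater that acts on the output of the recognizers above, provided its prior does not depend on the map. The obstruction is that ranges do not show whether equidistant goals lie together or apart. Goals that lie together must be prepared for long in advance.

## II. Problem Formulation

We follow [1], with $k\ge2$ goals, a general graph, and freely divisible bananas. An *instance* $I$ consists of a connected undirected graph with unit edges, a start $s$, and goals $g_1,\dots,g_k$. These $k+1$ vertices are distinct. We write $d(\cdot,\cdot)$ for the graph distance and $x^+=\max\{x,0\}$.

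*States.* The Mover's position is $p(t)$, with $p(0)=s$. The consumption vector is $b(t)\in\mathbb R^k_{\ge0}$, with $b(0)=0$. The *ranges* are $d_j(t)=d(p(t),g_j)$.

*Actions.* The Mover first steps to a neighbor $p(t+1)$. The Eater then selects $a(t)\in\mathbb R^k_{\ge0}$ with $\sum_j a_j(t)\le1$, and $b(t+1)=b(t)+a(t)$.

*Terminal condition.* If $g_i$ is the true goal, the game ends at the first time $T$ with $p(T)=g_i$, and the outcome is $b_i(T)$. We call such a walk a *play to $g_i$*.

*Information structure and strategy sets.* The Eater is never told the true goal. An *informed* strategy selects $a(t)$ from $I$ and $p(0),\dots,p(t+1)$. A *range-only* strategy is a single rule, used in all instances, that selects $a(t)$ from the ranges at times $0,\dots,t+1$. Both kinds can compute $b(t)$.

We consider deterministic strategies. Replacing a randomized strategy by its mean action preserves the expected outcome of every play, so our upper bounds also hold for randomized Eaters.

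*Objective functions.* Let $J_i(I,\pi)$ be the infimum of $b_i(T)$ over all plays to $g_i$ under the strategy $\pi$. As in [1], the Eater maximizes the worst case $J(I,\pi)=\min_iJ_i(I,\pi)$. We say that $\pi$ *secures* $v$ if $J(I,\pi)\ge v$. The *value* $V=V(I)>0$ is the supremum of $J(I,\pi)$ over informed strategies.

**Definition 1 (Efficiency).** The efficiency of range-only play is
$$\eta_k=\sup_{\pi\text{ range-only}}\ \inf_I\ \frac{J(I,\pi)}{V(I)},$$
where $I$ runs over all instances with $k$ goals. We use three variants:

- $\eta_k(\mathbb Z^D)$, where the graph is required to be the grid $\mathbb Z^D$;
- $\eta_k^{\rm val}$, where the strategy is also told $V(I)$;
- $\eta_k^{\rm dist}$, where the strategy is also told all the distances $d(g_i,g_j)$.

## III. Main Results

### A. Preliminary Analysis

An *information history* is everything that a strategy is given when it selects an action.

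**Lemma 1 (Counting).** *Fix a strategy and a set $S$ of goals. For each $j\in S$ choose a play to $g_j$, possibly in different instances. If these plays contain at most $Q$ distinct information histories in total, their outcomes sum to at most $Q$.*

*Proof.* A history occurs at most once in each play. If it prescribes the action $a$, it contributes at most $\sum_{j\in S}a_j\le1$ to the sum. ∎

Let $m_j(t)=\min_{\tau\le t}d_j(\tau)$, which is the progress function of [2]. Let $\operatorname{mst}(p,S)$ be the weight of a minimum spanning tree on $p$ and the goals in $S$, with edge weights $d$.

**Lemma 2 (Budget).** *Along every walk from $s$, for every time $t$ and every set $S$ of goals,*
$$\sum_j\big(V-m_j(t)\big)^+\le t,\tag{1}$$
$$|S|\,V\le t+\operatorname{mst}(p(t),S).\tag{2}$$
*Moreover, the right side of (2) bounds $\sum_{j\in S}J_j(I,\pi)$ for every informed $\pi$.*

*Proof.* We apply Lemma 1 to an arbitrary informed strategy. Each play below is stopped at its first visit to its goal.

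For (1), take $S=\{j:m_j(t)<V\}$. The play to $g_j$ follows the walk until $m_j(t)$ is attained, and then takes a shortest path. There are at most $t+\sum_{j\in S}m_j(t)$ histories, so this number is at least $|S|V$.

For (2) and the last claim, all plays follow the walk for $t$ steps. They then follow the spanning tree, with each tree edge replaced by a fixed shortest path. ∎

In particular, $V\le\min_jd_j(0)\le T$ in every play.

### B. Range-Only Strategies and Their Efficiency

We propose four strategies.

**The balancing strategy** ($k=2$). Among the actions with $a_1+a_2=1$, maximize $\min_j\,[b_j(t)+a_j+d_j(t+1)]$. This is a divisible form of the conservative action of [1], applied after every move.

**The known-value strategy.** Define
$$\theta_k=\min_{N\in\{1,\dots,k\}}\Big(\frac1N+\frac{N-1}{k}\Big).$$
Let $\delta_j\in[0,1]$ be the increase of $(V-m_j)^+$ from time $t$ to time $t+1$, and let $\sigma=\sum_j\delta_j$. Select
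$$a_j(t)=\Big(\theta_k\delta_j+\frac{1-\sigma}{k}\Big)^+.\tag{3}$$

**The unknown-value strategy.** Let $U(t)$ be the largest $u$ such that $\sum_j(u-m_j(\tau))^+\le\tau$ for all $\tau\le t$. With $\lambda=2/\sqrt k$ and $\varepsilon=k^{-1/4}$, define
$$F_i(u,t)=\lambda\big(u-m_i(t)\big)^+-\lambda\varepsilon u-\frac1k\sum_j\big(u-m_j(t)\big)^+,$$
$$E_i(t)=\max_{\tau\le t}\ \max_{0\le u\le U(\tau)}F_i(u,\tau).$$
Eat $E_i(t+1)-E_i(t)$ at each $g_i$, and divide the rest of the banana evenly among all goals.

**The rank strategy** (on $\mathbb Z^D$). Let $n=\lceil k^{D/(2D-1)}\rceil$. Rank the goals by increasing $d_j(t+1)$, breaking ties by index. At the goal of rank $r$, eat
$$w_r=\frac1{2k}+\frac14\,n^{1/D-1}\,r^{-1/D}\,\mathbf 1[r\le n].\tag{4}$$

**Theorem 1 (General graphs).** *We have $\eta_2=1$, and $\eta_k^{\rm val}=\theta_k$ for every $k\ge2$. Furthermore,*
$$\big(1-O(k^{-1/4}\log k)\big)\frac2{\sqrt k}\ \le\ \eta_k\ \le\ \theta_k\ \le\ \frac2{\sqrt k}.$$
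*The upper bounds hold even if the graph is required to be a tree.*

*Proof.* Lemmas 3–5 in Sec. IV analyze the first three strategies. Lemma 6 gives $\eta_k\le\eta_k^{\rm val}\le\theta_k$. Taking $N=\lceil\sqrt k\rceil$ gives the last inequality. ∎

Since $\theta_k\le5/6$ for $k\ge3$, two is the only number of goals for which ranges always suffice.

**Theorem 2 (Grids).** *Fix $D\ge2$ and let $\gamma=(D-1)/(2D-1)$. For every $k\ge2$,*
$$\frac{k^{-\gamma}}{16(4D+5)}\ \le\ \eta_k(\mathbb Z^D)\ \le\ 2^D(D+2)\,k^{-\gamma}.$$

*Proof.* The two bounds are Lemmas 7 and 8. ∎

**Theorem 3 (Goal-to-goal distances).** *For every $k\ge2$,*
$$\frac12\le\eta_k^{\rm dist}\le\frac{1+\theta_k}{2}.$$

*Proof.* The lower bound follows from Lemmas 9 and 10, and the upper bound from Lemma 6. ∎

The polynomial loss is tied to the worst-case objective. For the average objective, which [1] mentions as an alternative, the loss is at most logarithmic. Write $H_k=\sum_{r\le k}1/r$.

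**Proposition 1 (Average objective).** *Let $\pi$ eat $1/(rH_k)$ at the goal of rank $r$. In every instance, and for every informed $\pi'$,*
$$\sum_iJ_i(I,\pi)\ge\frac1{2H_k}\sum_iJ_i(I,\pi').$$

The proof is in Sec. IV-E. We do not claim that this factor is optimal.

## IV. Proofs of the Efficiency Bounds

### A. Eater's Strategies on General Graphs

**Lemma 3.** *For $k=2$, the balancing strategy secures $V$.*

*Proof.* We show by induction that $b_j(t)+d_j(t)\ge V$ for both goals. This holds at $t=0$. After the next move, each shortfall $(V-b_j(t)-d_j(t+1))^+$ is at most 1. If both are positive, then, since $b_1(t)+b_2(t)=t$, their sum is
$$2V-d_1(t+1)-d_2(t+1)-t\le1$$
by (1) at time $t+1$. Hence some action covers both shortfalls, and so does the maximizing action. At termination $d_i(T)=0$, so $b_i(T)\ge V$. ∎

**Lemma 4.** *The known-value strategy is admissible and secures $\theta_kV$.*

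*Proof.* The sum of the entries in (3) is convex in $\delta\in[0,1]^k$, so it is largest at a vertex of the cube. At $\delta=0$ it equals 1. At a vertex with $N\ge1$ ones it equals $N\big(\theta_k-\frac{N-1}k\big)^+\le1$. Thus the action is admissible.

Every $(V-m_j)^+$ starts at zero, and $m_i(T)=0$ for the true goal. Summing (3) over time and using (1),
$$b_i(T)\ge\theta_kV+\frac1k\Big(T-\sum_j(V-m_j(T))^+\Big)\ge\theta_kV.\qquad∎$$

**Lemma 5.** *The unknown-value strategy is admissible and secures $\big(1-O(k^{-1/4}\log k)\big)\lambda V$.*

*Proof.* The function $U$ is nonincreasing, and $U(t)\ge V$ by (1). Taking $u=0$ shows that $E_i\ge0$. Since $U(0)=\min_jd_j(0)$, we have $E_i(0)=0$.

*Step I: Admissibility.* Let $A=\{i:E_i(t+1)>E_i(t)\}$. Let $u^*$ maximize
$$G(u)=\lambda(1-\varepsilon)u-\frac1k\sum_j(u-m_j(t+1))^+$$
on $[0,U(t+1)]$. We always have $F_i(u,t+1)\ge G(u)-\lambda m_i(t+1)$. Equality holds whenever $F_i(u,t+1)>0$, because then $u>m_i(t+1)$. Consequently the same $u^*$ attains $E_i(t+1)=F_i(u^*,t+1)$ for every $i\in A$. Also $E_i(t)\ge F_i(u^*,t)$, because $u^*\le U(t)$.

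Let $\delta_j\in[0,1]$ be the increase of $(u^*-m_j)^+$ in this step, and put $\sigma=\sum_{j\in A}\delta_j\le|A|$. Then
$$\sum_{i\in A}\big(E_i(t+1)-E_i(t)\big)\le\lambda\sigma-\frac{|A|\sigma}k\le\lambda\sigma-\frac{\sigma^2}k\le\frac{\lambda^2k}4=1.$$

*Step II: Almost all consumption is divided evenly.* For each $i$ with $E_i(T)>0$, choose $\tau_i\le T$ and $u_i\le U(\tau_i)$ attaining $E_i(T)$. Then
$$0<E_i(T)\le\lambda\big((1-\varepsilon)u_i-m_i(\tau_i)\big).\tag{5}$$
It follows that $\varepsilon u_i<u_i-m_i(\tau_i)\le\tau_i\le T$.

The goals with $u_i\le T/k$ contribute at most $\lambda T$ to $\sum_iE_i(T)$. The others have $T/k<u_i<T/\varepsilon$. They fall into at most $1+\varepsilon^{-1}\ln(k/\varepsilon)$ classes of the form $x\le u_i<x/(1-\varepsilon)$.

Fix a nonempty class and let $\tau$ be its latest $\tau_i$. Then $x\le U(\tau)$, and (5) gives $E_i(T)\le\lambda(x-m_i(\tau))^+$ throughout the class. By the definition of $U(\tau)$, the class contributes at most $\lambda\tau\le\lambda T$. Therefore
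$$\sum_iE_i(T)\le\beta T,\qquad\beta=\lambda\big(2+\varepsilon^{-1}\ln(k/\varepsilon)\big)=O(k^{-1/4}\log k).$$

*Step III: The outcome.* We may assume $\beta<1$. For the true goal, (1) gives
$$E_i(T)\ge F_i(V,T)\ge(1-\varepsilon)\lambda V-T/k.$$
Hence
$$b_i(T)\ge E_i(T)+(1-\beta)\frac Tk\ge(1-\beta)\Big(E_i(T)+\frac Tk\Big)\ge(1-\beta)(1-\varepsilon)\lambda V.\qquad∎$$

### B. Hiding a Cluster

**Lemma 6.** *We have $\eta_k^{\rm val}\le\theta_k$, even on trees. Also $\eta_k^{\rm dist}\le(1+\theta_k)/2$.*

*Proof.* Let $N$ attain $\theta_k$ and let $L\ge2$ be an integer. For each set $C$ of $N$ goals, build a tree $I_C$ as follows.

- A *trunk* of length $(N-1)(L-1)$ joins $s$ to a vertex $h$.
- A *stem* of length $L-1$ joins $h$ to a vertex $h'$.
- Each goal in $C$ is joined to $h'$ by a private edge.
- Each other goal is joined to $h$ by a private path of length $L$.

An informed Eater divides evenly among $C$ on the trunk and the stem. On a private edge or path, it eats at the corresponding goal. This secures $L$. The instances differ only in their labels, so they all have the same value, which is at least $L$.

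Choose $C$ uniformly, choose $i\in C$ uniformly, and let the Mover take the shortest path to $g_i$. On the trunk, the Eater's information is independent of $(C,i)$, so each step adds at most $1/k$ to the expected outcome. On the stem, its information depends only on $C$, so each step adds at most $1/N$. The last step adds at most 1. Some play therefore has outcome at most
$$\theta_k(L-1)+1.\tag{6}$$
Letting $L\to\infty$ proves the first claim.

For the second claim, take $L=2$ and add a new path of length 2 between every two goals. All goal-to-goal distances now equal 2, and the ranges on the trunk are unchanged. So the bound (6), which is $1+\theta_k$, still applies.

An informed Eater still secures 2, as follows. On a step along the trunk or into $h'$, it divides evenly among $C$. On a step into a goal, it eats there. On a step into the midpoint of a private or new path, it eats at the endpoint ahead, if that is a goal. A first arrival through a midpoint then has outcome at least 2. A first arrival through $h'$ has outcome at least $\frac{N-1}N+\frac1N+1=2$. ∎

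### C. The Grid

**Lemma 7.** *On $\mathbb Z^D$ with $D\ge2$, the rank strategy is admissible and secures $Vk^{-\gamma}/(16K)$, where $K=4D+5$.*

*Proof.* Admissibility follows from $\sum_{r\le n}r^{-1/D}\le2n^{1-1/D}$.

We use a standard estimate in the style of Few [10]. If a set $S$ of $q$ goals lies within distance $\rho$ of $p$, then
$$\operatorname{mst}(p,S)\le K\rho\,q^{1-1/D}.\tag{7}$$
To see this, cut the cube of side $2\rho$ centered at $p$ into $\ell^D$ equal cells, where $\ell=\lfloor q^{1/D}\rfloor\ge q^{1/D}/2$. Order the cells so that consecutive ones share a facet, and visit the goals in this order. Two goals whose cells are $j$ apart in the order are within distance $(D+j)\,2\rho/\ell$. The path from $p$ thus has length at most $\rho+(Dq+\ell^D)\,2\rho/\ell$, which gives (7).

Consider a play to $g_i$ and put $q=\lceil2T/V\rceil\ge2$. Then $qV/4\le T\le qV/2$.

*Case 1: $q>n$.* The first term of (4) gives
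$$b_i(T)\ge\frac T{2k}\ge\frac{nV}{8k}\ge\frac{Vk^{-\gamma}}8.$$

*Case 2: $q\le n$.* Put $R=Vq^{1/D}/(2K)\le T$. Suppose that $g_i$ has rank greater than $q$ at a time $t\le T$. Then $q$ goals lie within distance $d_i(t)$ of $p(t)$. By (2) and (7),
$$qV\le T+K\,d_i(t)\,q^{1-1/D},$$
so $d_i(t)\ge R$. Since $d_i(t)\le T-t$, the rank of $g_i$ is at most $q$ for each of the last $\lceil R\rceil$ actions. Using $n\le2k^{D/(2D-1)}$,
$$b_i(T)\ge Rw_q\ge\frac{Vn^{1/D-1}}{8K}\ge\frac{Vk^{-\gamma}}{16K}.\qquad∎$$

The matching construction uses the ambiguous moves of [1]. A block of goals can be squeezed close to a line without changing the ranges seen during the approach.

**Lemma 8.** *For $D\ge2$, we have $\eta_k(\mathbb Z^D)\le2^D(D+2)k^{-\gamma}$.*

*Proof.* Put $n=\lfloor k^{1/(2D-1)}\rfloor$, $M=n^D$ and $q=\lfloor k/M\rfloor\ge n^{D-1}$. Let $L\ge M$ be an integer, and let $e_1,e_2$ be the first two unit vectors.

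Index the goals by pairs $(B,z)$ with $z\in\{0,\dots,n-1\}^D$. The blocks $B=0,\dots,q-1$ are full, and any remaining goals belong to block $q$. In the *reference layout*, the start is $s=-(M+1)Le_1$, and goal $(B,z)$ is at
$$c_B+2Lz,\qquad\text{where }c_B=2LnB\,e_1.$$

Enumerate the vectors $z$ by $\nu(z)\in\{0,\dots,M-1\}$, with $\nu(0)=0$. For $B<q$, the instance $I_B$ is obtained by moving each goal of block $B$ to
$$c_B+\big(2L\|z\|_1-\nu(z)\big)e_1+\nu(z)e_2.$$
The goals remain distinct. Each moved goal stays in $c_B+\mathbb Z^D_{\ge0}$ and keeps its distance from $c_B$. Its distance from every point of the axis between $s$ and $c_B$ is therefore unchanged.

*The value.* An informed Eater divides its first $ML$ bananas evenly among block $B$. During this time every range is at least $L$. Afterwards it eats at the unmoved goal whose range is less than $L$, if there is one. There is at most one, since the unmoved goals are at least $2L$ apart. A play to an unmoved goal passes through the ranges $L-1,\dots,0$. Hence $V(I_B)\ge L$.

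*The range-only Eater.* For each of the $qM$ goals $(B,z)$ with $B<q$, take the shortest play to it in $I_B$ that first follows the axis and then makes $\nu(z)$ steps in direction $e_2$. Up to $c_B$, its histories are those of the walk along the axis in the reference layout. There are at most $(M+1)L+2Lnq$ such histories in total. Beyond $c_B$, each block adds at most $2LDn+M^2$ histories.

By Lemma 1, one of these plays has outcome at most
$$\frac{(M+1)L+2Lnq+q(2LDn+M^2)}{qM}\le(2D+4)\,n^{1-D}L+M.$$
Divide by $L$, let $L\to\infty$, and use $n\ge k^{1/(2D-1)}/2$. ∎

The same count applies if the Eater also sees the Mover's coordinates.

### D. Using the Distances Between Goals

A *$v$-tree* for an instance is a finite metric tree $\mathcal T$, with edges regarded as segments, together with points $o,o_1,\dots,o_k\in\mathcal T$ such that:

- $d_{\mathcal T}(o,o_j)\le d(s,g_j)$ and $d_{\mathcal T}(o_i,o_j)\le d(g_i,g_j)$ for all $i,j$;
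- nonoverlapping segments of $\mathcal T$ are colored by goals, and the path from $o$ to $o_j$ contains length at least $v$ of color $j$.

**Lemma 9 (Shadow).** *An Eater that knows a $v$-tree and observes only the ranges can secure $v$.*

*Proof.* The Eater maintains a point $\xi(t)\in\mathcal T$ with $\xi(0)=o$ and $d_{\mathcal T}(\xi(t),o_j)\le d_j(t)$ for all $j$. After a move, consider the closed ball of radius 1 around $\xi(t)$ and the closed balls of radius $d_j(t+1)$ around the points $o_j$. They intersect pairwise, because
$$d_{\mathcal T}(\xi(t),o_j)\le1+d_j(t+1),\qquad d_{\mathcal T}(o_i,o_j)\le d_i(t+1)+d_j(t+1).$$
By the Helly property of subtrees, they have a common point. Take one as $\xi(t+1)$.

Let $a_j(t)$ be the length of color $j$ between $\xi(t)$ and $\xi(t+1)$. These lengths sum to at most 1. At termination $\xi(T)=o_i$, so $\xi$ has covered the whole path from $o$ to $o_i$. ∎

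**Lemma 10.** *A $(V/2)$-tree can be constructed from the distances among $s,g_1,\dots,g_k$ alone.*

*Proof.* We use the prize-collecting Steiner tree theorem of Goemans and Williamson [8], in the form given in [9], on the complete graph on these $k+1$ points. For a common penalty $v\ge0$, it provides a tree $F$ on $s$ and some set $S$ of goals, and weights $z_X\ge0$ on a laminar family of nonempty sets $X$ of goals, such that:

- (a) the sets containing exactly one of two points $x,y$ have total weight at most $d(x,y)$;
- (b) $\sum_{X\subseteq A}z_X\le v|A|$ for every set $A$ of goals;
- (c) $\operatorname{weight}(F)+2v(k-|S|)\le2\sum_Xz_X$.

Take $v=\frac12\min_{A\ne\emptyset}\operatorname{mst}(s,A)/|A|$. By (2), $v\ge V/2$. Also $\operatorname{weight}(F)\ge2v|S|$, so (c) gives $\sum_Xz_X\ge kv$.

By (b) and the fractional form of Hall's theorem, we can write $z_X=\sum_{j\in X}z_{X,j}$, with $z_{X,j}\ge0$ and $\sum_Xz_{X,j}\le v$ for every $j$. The total weight is at least $kv$, so each of these $k$ inequalities is an equality.

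Create a root $o$ and a node for each $X$. Join $X$ by an edge of length $z_X$ to its smallest strict superset in the family, or to $o$ if it has none. Give color $j$ to a part of this edge of length $z_{X,j}$. Let $o_j$ be the node of the smallest set containing $g_j$. Property (a) gives the distance conditions. The path from $o$ to $o_j$ contains all of color $j$, which has length $v$. ∎

The distances $d(s,g_j)$ are the initial ranges. An Eater that is told the goal-to-goal distances can therefore build this tree and apply Lemma 9.

### E. The Average Objective

*Proof of Proposition 1.* Let $n_i(x)$ be the number of goals within distance $x$ of $g_i$, including $g_i$. In a play to $g_i$, its range takes each value $\rho=0,\dots,d_i(0)-1$ at some positive time. At that time its rank is at most $n_i(2\rho)$. Therefore
$$H_k\,J_i(I,\pi)\ge\sum_{\rho<d_i(0)}\frac1{n_i(2\rho)}.$$

We now count components as in [11]. Join two of the points $s,g_1,\dots,g_k$ when their distance is at most $x$, and let $\kappa(x)$ be the number of components not containing $s$. If $X$ is such a component for $x=2\rho$, every $g_i\in X$ has $d_i(0)>\rho$ and $n_i(2\rho)\le|X|$. Since $\kappa$ is nonincreasing,
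$$H_k\sum_iJ_i(I,\pi)\ge\sum_{\rho\ge0}\kappa(2\rho)\ge\frac12\sum_{x\ge0}\kappa(x)=\frac12\operatorname{mst}(s,\{1,\dots,k\}).$$
The equality holds because a minimum spanning tree has exactly $\kappa(x)$ edges longer than $x$. The last claim of Lemma 2, at $t=0$, completes the proof. ∎

## V. Numerical Illustration

The exact efficiencies for an Eater that is told the value include the following.

| $k$ | 2 | 3 | 4 | 6 | 12 | 100 |
|---|---|---|---|---|---|---|
| $\theta_k$ | 1 | 5/6 | 3/4 | 2/3 | 1/2 | 19/100 |

*Three goals on the planar grid.* Let $s=(-6,0)$. Place one goal at $(0,7)$ and a pair of goals at $(7,0)$ and $(6,-1)$. The tree of Lemma 6 with $N=2$ and $L=7$ embeds isometrically with these endpoints.

Color half of its trunk and stem by each goal of the pair, and color each private edge or path by its own goal. This is a $7$-tree, so an informed Eater secures 7 bananas by Lemma 9.

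*The range-only Eater.* While the Mover walks from $s$ to the origin, all three ranges are equal, and the Eater cannot tell which two labels form the pair. By (6), some labeling and some play have outcome at most 6. The map therefore already matters with three goals in the environment of [1].

## VI. Conclusion

For two goals, the distance-based play of [1] reflects a general fact: ranges suffice for the worst-case value on every undirected graph with unit edges. With $k$ goals, a range-only Eater can guarantee only a fraction $(2-o(1))/\sqrt k$ of that value in general, and $\Theta(k^{-1/3})$ on the planar grid. The distances between the goals restore one half.

We have not determined $\eta_k$ exactly for $k\ge3$ when the value is unknown, nor the leading constants on grids. It also remains open whether a range-only Eater can achieve a constant fraction under the average objective.
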